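\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{ques}[theo]{Question}
\theoremstyle{definition}
\newtheorem{deli}[theo]{Delineation}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title[Quantization coefficients for condensation systems]{Existence and nonexistence of quantization coefficients for self-similar condensation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be the condensation measure generated by $N\ge2$ contractive similarity mappings of $\R^d$ with ratios $s_j$, a positive probability vector $(p_j)_{j=0}^N$, and an arbitrary compactly supported Borel probability measure $\nu$. For $r\in(0,\infty)$, let $V_{n,r}$ be the $n$th quantization error of order $r$, and define $\kappa_r$ by $\sum_{j=1}^N(p_js_j^r)^{\kappa_r/(\kappa_r+r)}=1$. Assume the inhomogeneous open set condition and, if $\nu$ has finite support, the strong separation condition. We prove that $n^{r/s}V_{n,r}(\mu)$ has a finite positive limit in exactly two cases: either $s>\kappa_r$ and $n^{r/s}V_{n,r}(\nu)$ has such a limit; or $s=\kappa_r$, the numbers $\log(p_js_j^r)$ generate a dense subgroup of $\R$, and $\sum_n(V_{n,r}(\nu)/n)^{\kappa_r/(\kappa_r+r)}<\infty$. In these cases we find the limiting proportion of optimal points in every cylinder. Under the same separation assumptions we compute the lower quantization dimension of $\mu$ and decide when its quantization dimension exists. If $V_{n,r}(\nu)$ follows a power law of dimension $s>\kappa_r$ with a sufficiently small remainder, we also obtain the second term of $V_{n,r}(\mu)$. For the uniform example of Dubey, Roychowdhury and Verma the quantization coefficient exists, contrary to their statement, and it is the second term that oscillates.
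\end{abstract}

\maketitle

\section{Introduction}

A dimension of a measure is the exponent in a scaling law. Once it is known, one asks whether the law holds with an asymptotic constant. In quantization theory the law describes how well a probability measure can be approximated by measures with $n$ atoms, and the constant is the quantization coefficient. For compactly supported measures with an absolutely continuous part, the coefficient exists by the theorem of Zador, Bucklew and Wise (see \cite{BW} and \cite[Theorem 6.2]{GL2}). For singular measures it may or may not exist. This paper treats the problem for condensation measures.

Let $\rho$ be the metric induced by a norm on $\R^d$, and let $r\in(0,\infty)$. For a finite Borel measure $P$ with compact support, the \emph{$n$th quantization error} of order $r$ is
\[
V_{n,r}(P):=\min\Big\{\int\rho(x,\alpha)^r\,dP(x):\alpha\subset\R^d,\ 1\le\#\alpha\le n\Big\}.
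\]
A set attaining the minimum is an \emph{optimal set of $n$-means}. The \emph{lower} and \emph{upper quantization dimensions} $\ul D_r(P)$ and $\ol D_r(P)$ are the lower and upper limits of $r\log n/(-\log V_{n,r}(P))$, taken to be zero if $P$ has finite support. When they agree, their value is the \emph{quantization dimension} $D_r(P)$. For $s>0$ put
\[
\ul Q^s_r(P):=\liminf_{n\to\infty}n^{r/s}V_{n,r}(P),\qquad
\ol Q^s_r(P):=\limsup_{n\to\infty}n^{r/s}V_{n,r}(P).
\]
We say that the \emph{$s$-dimensional quantization coefficient $Q^s_r(P)$ exists} if these two numbers are equal, finite and positive.

Let $S_1,\dots,S_N$, $N\ge2$, be similarity mappings of $\R^d$ with ratios $s_j\in(0,1)$, and let $E$ be their self-similar set. Let $(p_j)_{j=0}^N$ be a probability vector with positive entries, and let $\nu$ be a Borel probability measure with compact support $C$. These data form a \emph{condensation system}. Its \emph{condensation measure} $\mu$ and the support $K$ of $\mu$ are determined by
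\[
\mu=p_0\nu+\sum_{j=1}^Np_j\,\mu\circ S_j^{-1},\qquad K=C\cup\bigcup_{j=1}^NS_j(K).
\]
The \emph{strong separation condition} (SSC) requires $C,S_1(K),\dots,S_N(K)$ to be pairwise disjoint. We use the \emph{inhomogeneous open set condition} (IOSC) of \cite{OS} in the form given by Zhu \cite{Z1}: there is a bounded open set $U$ such that
\begin{itemize}
\item[(O1)] the sets $S_j(U)$ are pairwise disjoint subsets of $U$;
\item[(O2)] $E\cap U\ne\emptyset$ and $C\subset U$;
\item[(O3)] $C\cap S_j(\ol U)=\emptyset$ for all $j$.
\end{itemize}
The SSC implies the IOSC, with $U$ the $\varepsilon$-neighborhood of $K$ for a small $\varepsilon$. Define $t_j$, $\theta\in(0,1)$, $\kappa_r$ and $\chi$ by
\[
t_j:=p_js_j^r,\qquad\sum_{j=1}^Nt_j^\theta=1,\qquad\theta=\frac{\kappa_r}{\kappa_r+r},\qquad\chi:=\sum_{j=1}^Nt_j^\theta\log\frac1{t_j}.
\]
The system is \emph{arithmetic} with \emph{span} $h>0$ if the numbers $\log t_j$ generate the group $h\mathbb Z$. If they generate a dense subgroup of $\R$, it is \emph{nonarithmetic}.

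For separated self-similar measures without condensation, P\"otzelberger \cite{P} and Graf and Luschgy \cite{GL3} proved that the quantization coefficient exists in the nonarithmetic case. Explicit computation of the optimal sets shows that it does not exist for certain Cantor distributions \cite{GL1,Kr}. For condensation measures, Zhu \cite{Z1,Z2} treated the case in which the IOSC holds and $\nu$ is itself self-similar with the open set condition. He proved that $D_r(\mu)=\max\{\kappa_r,D_r(\nu)\}$, that the lower and upper coefficients are finite and positive if $D_r(\nu)\ne\kappa_r$, and that $V_{n,r}(\mu)$ has order $n^{-r/\kappa_r}(\log n)^{1/\theta}$ otherwise. Kesseb\"ohmer, Niemann and Zhu \cite[Corollary 1.14]{KNZ} obtained $D_r(\mu)$ when the $L^q$-spectrum of $\nu$ exists as a limit on $(0,1)$. Bounds for the dimension in the bi-Lipschitz setting are given in \cite{PRV,DRV1}, and Kesseb\"ohmer \cite{K} has recently expressed both quantization dimensions of a general measure through counts of balls.

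None of these results decides whether the coefficient of a singular condensation measure exists. That question has been studied for particular systems on the line with $r=2$, by \c C\"omez and Roychowdhury \cite{CR} and by Dubey, Roychowdhury and Verma \cite{DRV2}. The latter paper takes
\begin{equation}\label{model}
S_1(x)=\tfrac15x,\qquad S_2(x)=\tfrac15x+\tfrac45,\qquad p_0=p_1=p_2=\tfrac13,\qquad r=2,
\end{equation}
with one discrete and one uniform distribution $\nu$ on $[\frac25,\frac35]$, and states that the coefficient fails to exist in both cases. It also leaves undecided whether $\ul D_r(\mu)\le\max\{\kappa_r,\ul D_r(\nu)\}$ for every $\nu$. Its two examples lead to the following question.

\begin{ques}\label{ques}
For which condensation systems, with $\nu$ arbitrary, does the quantization coefficient of $\mu$ exist?
\end{ques}

\begin{deli}
Our main result, Theorem~\ref{main}, answers Question~\ref{ques} under the IOSC when $C$ is infinite, and under the SSC when $C$ is finite. The coefficient $Q_r^s(\mu)$ exists if and only if
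\begin{itemize}
\item[(a)] $s>\kappa_r$ and $Q^s_r(\nu)$ exists, or
\item[(b)] $s=\kappa_r$, the system is nonarithmetic, and $\sum_{n\ge1}(V_{n,r}(\nu)/n)^\theta<\infty$.
\end{itemize}
No regularity of $\nu$ is assumed. Section~\ref{sec3} contains three further theorems under the IOSC. Theorem~\ref{thkappa} shows that $n^{r/\kappa_r}V_{n,r}(\mu)$ tends to infinity if the series in (b) diverges, and is asymptotically periodic in $\log n$ if the series converges and the system is arithmetic. When $Q_r^{\kappa_r}(\nu)$ exists, it also gives the exact constant in Zhu's logarithmic law. Theorem~\ref{thpoints} describes the distribution of the optimal points when the coefficient exists. Theorem~\ref{thdim} computes $\ul D_r(\mu)$ and shows that $D_r(\mu)$ exists if and only if $D_r(\nu)$ exists or $\ol D_r(\nu)\le\kappa_r$. Example~\ref{exlower} then disproves the inequality for $\ul D_r(\mu)$ mentioned above.

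In Section~\ref{sec4} we find the second term of $V_{n,r}(\mu)$ in case (a), assuming the remainder estimate \eqref{rem} for $\nu$. This term oscillates for every arithmetic system on the line with the SSC and $\nu$ uniform on an interval. The nonexistence statement of \cite{DRV2} is thus confirmed for the discrete example and corrected for the uniform one (Remark~\ref{correct}).
\end{deli}

The proofs replace the constraint $\#\alpha\le n$ by a penalty on $\#\alpha$, a device familiar in information theory (see \cite{GLG}). We show that the penalized error satisfies a linear renewal equation up to a defect of small order, however irregular $\nu$ is. The use of renewal theory follows \cite{L,P,GL3}. Nonexistence comes from the fact that the penalized error has corners, and that a positive proportion of the copies of $\nu$ of a given weight produce their corners simultaneously. Related phenomena are known for Minkowski content \cite{KPW}, for the second term of eigenvalue asymptotics \cite{LV}, and for lower box dimension \cite{Fr,BR}; the last two works suggested the form of Theorem~\ref{thdim}.

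\section{Preliminaries}\label{sec2}

From now on the IOSC is assumed. Under the SSC we choose $U\supset K$. The order $r$ is fixed and omitted from the notation. We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$, $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\sim g$ if $f/g\to1$.

Let $I:=\{1,\dots,N\}$, and let $I^*$ be the set of finite words over $I$, including the empty word. For $\omega=\omega_1\cdots\omega_k$ put $|\omega|:=k$, $\omega^-:=\omega_1\cdots\omega_{k-1}$ and $S_\omega:=S_{\omega_1}\circ\dots\circ S_{\omega_k}$. Let $s_\omega,p_\omega,t_\omega$ be the corresponding products, and write $X_\omega:=S_\omega(X)$ for $X\subset\R^d$. The subscripts $\min$ and $\max$ refer to extrema over $I$. Notice that $K\subset\ol U$.

Let $W\subset I^*$ be finite, nonempty and closed under taking prefixes, and let $\Gamma:=\{\tau\notin W:\tau^-\in W\}$. Induction on $\#W$ gives $\#\Gamma=1+(N-1)\#W$, $\sum_{\tau\in\Gamma}t_\tau^\theta=1$, and
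\begin{equation}\label{dec}
\mu=\sum_{\omega\in W}p_0p_\omega\,\nu\circ S_\omega^{-1}+\sum_{\tau\in\Gamma}p_\tau\,\mu\circ S_\tau^{-1}.
\end{equation}

\begin{defi}
Let $P$ be a nonzero finite Borel measure with compact support. For a nonempty finite set $\alpha$ and $\lambda>0$ put
\[
J_P(\alpha,\lambda):=\#\alpha+\lambda\int\rho(x,\alpha)^r\,dP,\qquad
H_P(\lambda):=\min_\alpha J_P(\alpha,\lambda)=\min_{n\ge1}\big(n+\lambda V_n(P)\big).
\]
A set attaining the first minimum is a \emph{$\lambda$-minimizer}, and an integer attaining the second is a \emph{$\lambda$-index}. The least and greatest $\lambda$-indices are denoted by $n_P^-(\lambda)$ and $n_P^+(\lambda)$. A \emph{corner} of a function is a point where its left derivative exceeds its right derivative.
\end{defi}

Clearly a $\lambda$-minimizer $\alpha$ is an optimal set of $\#\alpha$-means.

\begin{lemma}\label{basic}
$(i)$ $H_P$ is nondecreasing and concave, $1\le H_P(\lambda)\le1+\lambda V_1(P)$, and $H_P(T\lambda)\le TH_P(\lambda)$ for $T\ge1$.

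$(ii)$ We have $J_{P+P'}(\alpha\cup\alpha',\lambda)\le J_P(\alpha,\lambda)+J_{P'}(\alpha',\lambda)$ and, for $c>0$, $J_{cP\circ S_\omega^{-1}}(S_\omega(\alpha),\lambda)=J_P(\alpha,cs_\omega^r\lambda)$. Hence $H_{P+P'}\le H_P+H_{P'}$ and $H_{cP\circ S_\omega^{-1}}(\lambda)=H_P(cs^r_\omega\lambda)$.

$(iii)$ The functions $n_P^-$ and $n_P^+$ are the left- and right-continuous versions of a nondecreasing step function that equals $1$ near $0$. If $P$ has infinite support, they tend to infinity, and $H_P$ has arbitrarily large corners.
\end{lemma}

\begin{proof}
Parts $(i)$ and $(ii)$ follow from the definition. A $\lambda$-index is at most $H_P(\lambda)$, so on a bounded interval $H_P$ is the minimum of finitely many affine functions. The numbers $n_P^-(\lambda)$ and $n_P^+(\lambda)$ are the intercepts of the affine pieces to the left and right of $\lambda$. Since $V_n(P)\to0$, we have $H_P(\lambda)=o(\lambda)$. If the support is infinite, then every $V_n(P)$ is positive, so no fixed $n$ is a $\lambda$-index for arbitrarily large $\lambda$. This gives $(iii)$.
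\end{proof}

\begin{lemma}\label{count}
Let $M:=\#\{n\ge1:n\le\lambda V_n(P)\}$. Then $1+M\le H_P(\lambda)\le2(1+M)$.
\end{lemma}

\begin{proof}
The integers counted are $1,\dots,M$. Thus $\lambda V_{M+1}(P)<M+1$, which gives the upper bound. If $n\le M$, then $n+\lambda V_n(P)\ge1+\lambda V_M(P)\ge1+M$. If $n>M$, the same lower bound is trivial.
\end{proof}

Given $s>0$, we always write
\[
\sigma:=\frac s{s+r},\qquad c_\sigma:=\sigma^{-\sigma}(1-\sigma)^{\sigma-1}.
\]
By the inequality of weighted means, for $y,V>0$,
\begin{equation}\label{amgm}
y+\lambda V\ge c_\sigma y^{1-\sigma}(\lambda V)^\sigma=c_\sigma\lambda^\sigma(y^{r/s}V)^\sigma,
\end{equation}
with equality exactly when $\sigma y=(1-\sigma)\lambda V$. In particular, for $Q>0$,
\begin{equation}\label{realmin}
\min_{y>0}\big(y+\lambda Qy^{-r/s}\big)=c_\sigma(Q\lambda)^\sigma,\quad\text{attained at }y=(1-\sigma)c_\sigma(Q\lambda)^\sigma.
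\end{equation}

\begin{lemma}\label{tauber}
$(i)$ $\liminf_{\lambda\to\infty}\lambda^{-\sigma}H_P(\lambda)=c_\sigma\ul Q^s(P)^\sigma$.

$(ii)$ $\ol Q^s(P)^\sigma\le\limsup_{\lambda\to\infty}\lambda^{-\sigma}H_P(\lambda)\le c_\sigma\ol Q^s(P)^\sigma$.

$(iii)$ Suppose that $H_P(\lambda)\sim c_\sigma(Q\lambda)^\sigma(\log\lambda)^\gamma$, where $0<Q<\infty$ and $\gamma\ge0$. If $\lambda_k\to\infty$ and $J_P(\alpha_k,\lambda_k)\sim H_P(\lambda_k)$, then $\#\alpha_k\sim(1-\sigma)H_P(\lambda_k)$. There are $\lambda_n\to\infty$ with $n+\lambda_nV_n(P)\sim H_P(\lambda_n)$, and
\[
V_n(P)\sim Q(\sigma^{-1}\log n)^{\gamma/\sigma}n^{-r/s}.
\]
\end{lemma}

\begin{proof}
If $P$ has finite support, then $H_P$ is bounded and there is nothing to prove. Assume that the support is infinite, and write $V_n:=V_n(P)$.

$(i)$ Applying \eqref{amgm} to $\lambda$-indices gives ``$\ge$''. For ``$\le$'', use $H_P(\lambda)\le n+\lambda V_n$ with $\lambda=\sigma n/((1-\sigma)V_n)$, for which equality holds in \eqref{amgm}.

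$(ii)$ The right inequality follows by rounding up the minimizer in \eqref{realmin}, for any $Q>\ol Q^s(P)$. For the left one, given $n\ge2$ choose $\lambda$ with $H_P(\lambda)=n$. A $\lambda$-index is at most $n$, so $\lambda V_n\le n$. Hence $(n^{r/s}V_n)^\sigma\le\lambda^{-\sigma}H_P(\lambda)$.

$(iii)$ Write $J_P(\alpha_k,\lambda_k)=\#\alpha_k+b_k$. For each $T>0$ we have $\#\alpha_k+Tb_k\ge H_P(T\lambda_k)\sim T^\sigma H_P(\lambda_k)$. So a limit point $b$ of $b_k/H_P(\lambda_k)$ satisfies $1+(T-1)b\ge T^\sigma$ for all $T>0$, which forces $b=\sigma$. This proves the first assertion.

For large $n$ define $\lambda_n$ by $(1-\sigma)H_P(\lambda_n)=n$. By the first assertion, a $T\lambda_n$-index $m$ satisfies $m\sim T^\sigma n$ and $\lambda_nV_m\sim\sigma T^{\sigma-1}H_P(\lambda_n)$. Since $V_m$ is monotone in $m$, letting $T\to1$ from both sides gives $\lambda_nV_n\sim\sigma H_P(\lambda_n)$. Therefore both sides of \eqref{amgm}, with $(y,\lambda,V)=(n,\lambda_n,V_n)$, are asymptotic to $H_P(\lambda_n)$. As $\log\lambda_n\sim\sigma^{-1}\log n$, the lemma follows.
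\end{proof}

Lemma~\ref{tauber} shows that
\begin{equation}\label{equiv}
Q^s(P)\text{ exists and equals }Q\quad\Longleftrightarrow\quad H_P(\lambda)\sim c_\sigma(Q\lambda)^\sigma
\end{equation}
for $0<Q<\infty$. Since $\ul Q^s(P)$ and $\ol Q^s(P)$ jump from $\infty$ to $0$ at $s=\ul D(P)$ and $s=\ol D(P)$, respectively, it also gives
\begin{equation}\label{orders}
\frac{\ul D(P)}{\ul D(P)+r}=\liminf_{\lambda\to\infty}\frac{\log H_P(\lambda)}{\log\lambda},\qquad
\frac{\ol D(P)}{\ol D(P)+r}=\limsup_{\lambda\to\infty}\frac{\log H_P(\lambda)}{\log\lambda}.
\end{equation}

We need the renewal theorem in the following form. In the arithmetic case put $\Lambda_k:=\{\omega:t_\omega=e^{-kh}\}$.

\begin{lemma}\label{renewal}
$(i)$ We have $\#\{\omega:t_\omega\lambda\ge1\}\asymp\lambda^\theta$ for $\lambda\ge1$, and $\sum_{t_\omega\lambda\ge1}t_\omega^\theta\sim\chi^{-1}\log\lambda$. In the arithmetic case, $e^{-kh\theta}\#\Lambda_k$ is at most $1$ and tends to $h/\chi$.

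$(ii)$ Let $R$ be continuous on $(0,\infty)$, and suppose that $z(\lambda):=R(\lambda)-\sum_jR(t_j\lambda)$ satisfies $\sum_{k\ge0}e^{-k\theta}\max_{[e^k,e^{k+1}]}|z|<\infty$. Then
\[
R(\lambda)=\lambda^\theta\big(\varphi(\log\lambda)+o(1)\big)\qquad(\lambda\to\infty),
\]
where $\varphi$ is constant in the nonarithmetic case, and continuous with period $h$ in the arithmetic case.
\end{lemma}

\begin{proof}
For the first estimate take $W=\{\omega:t_\omega\lambda\ge1\}$ in the identities preceding \eqref{dec}; then $t_\tau\asymp1/\lambda$ on $\Gamma$. The measure $\sum_\omega t_\omega^\theta\delta_{\log(1/t_\omega)}$ is the renewal measure of the random walk that takes the step $\log(1/t_j)$ with probability $t_j^\theta$. Its mean step is $\chi$, and $e^{-kh\theta}\#\Lambda_k$ is the probability of visiting $kh$. The rest of $(i)$ is thus the renewal theorem \cite[Section XI.1]{Fe}.

For $(ii)$, modify $R$ continuously on $(0,1)$ so that it vanishes near $0$. This changes $z$ only on a bounded set, and now $R(\lambda)=\sum_\omega z(t_\omega\lambda)$. The function $\tilde z(y):=e^{-\theta y}z(e^y)$ is continuous, vanishes near $-\infty$, and is directly Riemann integrable. In the nonarithmetic case the key renewal theorem \cite[Section XI.1]{Fe} gives $\lambda^{-\theta}R(\lambda)\to\chi^{-1}\int\tilde z$. In the arithmetic case, $(i)$ and dominated convergence give
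\[
e^{-\theta(y+kh)}R(e^{y+kh})=\sum_{i\le k}e^{-(k-i)h\theta}\,\#\Lambda_{k-i}\,\tilde z(y+ih)\longrightarrow\frac h\chi\sum_{i\in\mathbb Z}\tilde z(y+ih),
\]
uniformly for $y\in[0,h]$.
\end{proof}

\section{Quantization for a condensation measure associated with an arbitrary distribution}\label{sec3}

Put
\[
v_n:=\frac{V_n(\nu)}n,\qquad Z(\lambda):=1+\sum_{n:\ \lambda v_n\ge1}v_n^\theta .
\]
The series $\sum_nv_n^\theta$ converges if $\ol D(\nu)<\kappa$. It diverges if $\ol Q^\kappa(\nu)>0$, because its terms decrease and $nv_n^\theta=(n^{r/\kappa}V_n(\nu))^\theta$.

By (O2) and (O3) we can fix $\delta>0$ such that
\[
Y:=\{x:\rho(x,C)<\delta\}
\]
has distance at least $\delta$ from $U^c\cup\bigcup_jS_j(\ol U)$. Then $Y_\omega\subset U_\omega$, and the sets $Y_\omega$, $\omega\in I^*$, are pairwise disjoint. In particular, $K$ is infinite.

\subsection{Essential lemmas and propositions}

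Call a nonempty finite set $\alpha$ \emph{$\lambda$-saturated} if $J_\mu(\alpha,\lambda)$ cannot be decreased by adding one point to $\alpha$. Every $\lambda$-minimizer for $\mu$ is $\lambda$-saturated. Any $\alpha$ can be enlarged to a $\lambda$-saturated set without increasing $J_\mu$: add points as long as $J_\mu$ decreases, and note that the process stops because $\#\alpha\le J_\mu(\alpha,\lambda)$.

\begin{lemma}\label{near}
There are constants $\lambda_0\ge1$ and $A>0$ with the following property. For $\lambda\ge\lambda_0$ put
\[
W(\lambda):=\{\omega:t_\omega\lambda\ge\lambda_0\},\qquad\Gamma(\lambda):=\{\tau\notin W(\lambda):\tau^-\in W(\lambda)\},
\]
and let $\alpha$ be $\lambda$-saturated.

$(i)$ If $\omega\in W(\lambda)$ and $x\in C_\omega$, then every point of $\alpha$ nearest to $x$ lies in $Y_\omega$.

$(ii)$ If $\tau\in\Gamma(\lambda)$ and $x\in K_\tau$, then $\rho(x,\alpha)\le As_\tau$.
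\end{lemma}

\begin{proof}
By compactness, $m_0:=\inf_{x\in C}\nu(B(x,\delta/3))>0$. Choose $\lambda_0\ge1$ with $\lambda_0p_0m_0(2^r-1)(\delta/3)^r>1$. Let $x\in C_\omega$, $\omega\in W(\lambda)$, and suppose that $\rho(x,\alpha)\ge\delta s_\omega$. The ball $B(x,\delta s_\omega/3)$ has $\mu$-measure at least $p_0p_\omega m_0$. Adding $x$ to $\alpha$ lowers $\rho(\cdot,\alpha)^r$ on this ball by at least $(2^r-1)(\delta s_\omega/3)^r$. The second term of $J_\mu$ therefore drops by more than $1$, which is a contradiction. This proves $(i)$.

By $(i)$, $\alpha$ meets $Y_{\tau^-}$. Both $Y_{\tau^-}$ and $K_\tau$ lie in $S_{\tau^-}(\ol U)$, so $(ii)$ holds with $A:=\operatorname{diam}(U)/s_{\min}$.
\end{proof}

Take a point of $E\cap U$ and a sufficiently long initial word $\xi$ of one of its codings. Then $\delta_1:=\rho(S_\xi(\ol U),U^c)>As_\xi$. Consequently,
\begin{equation}\label{deep}
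\rho\big(S_\omega(\ol U),(U_\upsilon)^c\big)\ge\delta_1s_\upsilon>As_\omega\qquad\text{whenever }\omega=\upsilon\xi\upsilon'.
\end{equation}

The next proposition is the renewal equation on which the paper rests.

\begin{prop}\label{split}
There is $\theta_1\in(0,\theta)$ such that the following holds. Let $\lambda\ge\lambda_0$, let $\alpha$ be $\lambda$-saturated, and put $\beta_0:=\alpha\cap Y$. By adding $O(\lambda^{\theta_1})$ points to $S_j^{-1}(\alpha\cap U_j)$ one can obtain nonempty sets $\beta_j$, $j\in I$, with
\begin{equation}\label{splitineq}
J_\nu(\beta_0,p_0\lambda)+\sum_{j=1}^NJ_\mu(\beta_j,t_j\lambda)\le J_\mu(\alpha,\lambda)+O(\lambda^{\theta_1}).
\end{equation}
The implied constants do not depend on $\alpha$. Moreover, for $\lambda\ge1$,
\begin{equation}\label{reneq}
H_\mu(\lambda)=H_\nu(p_0\lambda)+\sum_{j=1}^NH_\mu(t_j\lambda)-\Delta(\lambda),\qquad0\le\Delta(\lambda)\lesssim\lambda^{\theta_1}.
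\end{equation}
\end{prop}

\begin{proof}
Call $\tau=j\tau'\in\Gamma(\lambda)$ \emph{exceptional} if $\xi$ does not occur in $\tau'$. Choose $\theta_1<\theta$ so close to $\theta$ that $\sum_{|\omega|=|\xi|,\,\omega\ne\xi}t_\omega^{\theta_1}<1$. Cutting words into blocks of length $|\xi|$ shows that the sum of $t_{\tau'}^{\theta_1}$ over all words $\tau'$ avoiding $\xi$ is finite. Since $t_{\tau'}\gtrsim1/\lambda$ when $j\tau'\in\Gamma(\lambda)$, there are $O(\lambda^{\theta_1})$ exceptional words.

Let $S_j(\beta_j)$ consist of $\alpha\cap U_j$ and one point of $K_\tau$ for each exceptional $\tau$ beginning with $j$. Use \eqref{dec} with $W=W(\lambda)$. The measure $p_j\,\mu\circ S_j^{-1}$ is the sum of the terms whose words begin with $j$. On the support of such a term, unless its word is exceptional, the nearest points of $\alpha$ lie in $U_j$. For $C_\omega$ this follows from Lemma~\ref{near}$(i)$, and for $K_\tau$ from Lemma~\ref{near}$(ii)$ and \eqref{deep}. So $\rho(\cdot,S_j(\beta_j))\le\rho(\cdot,\alpha)$ there. For an exceptional $\tau$,
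\[
\lambda p_\tau\int\rho(x,S_j(\beta_j))^r\,d(\mu\circ S_\tau^{-1})\le\lambda t_\tau\operatorname{diam}(K)^r\le\lambda_0\operatorname{diam}(K)^r.
\]
Also $\rho(\cdot,\beta_0)=\rho(\cdot,\alpha)$ on $C$, and $Y,U_1,\dots,U_N$ are disjoint. Summing and using Lemma~\ref{basic}$(ii)$, we get \eqref{splitineq}. Applied to a minimizer, it gives the upper bound for $\Delta$. The lower bound follows from Lemma~\ref{basic}$(ii)$.
\end{proof}

\begin{prop}\label{order}
For $\lambda\ge1$,
\begin{equation}\label{sum}
H_\mu(\lambda)=\sum_{t_\omega\lambda\ge1}H_\nu(p_0t_\omega\lambda)+O(\lambda^\theta)
\end{equation}
and
\begin{equation}\label{asymp}
H_\mu(\lambda)\asymp\sum_{t_\omega\lambda\ge1}H_\nu(t_\omega\lambda)\asymp\lambda^\theta Z(\lambda).
\end{equation}
\end{prop}

\begin{proof}
We may assume that $\lambda\ge\lambda_0$. Then
\[
\sum_{\omega\in W(\lambda)}H_\nu(p_0t_\omega\lambda)\le H_\mu(\lambda)\le\sum_{\omega\in W(\lambda)}H_\nu(p_0t_\omega\lambda)+\#\Gamma(\lambda)\,H_\mu(\lambda_0).
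\]
The left inequality comes from intersecting a minimizer with the disjoint sets $Y_\omega$ and using Lemma~\ref{near}$(i)$. The right one comes from \eqref{dec} and Lemma~\ref{basic}. By Lemma~\ref{renewal}$(i)$, $\#W(\lambda)\asymp\#\Gamma(\lambda)\asymp\lambda^\theta$, and the words with $1\le t_\omega\lambda<\lambda_0$ contribute $O(\lambda^\theta)$ to \eqref{sum}. This proves \eqref{sum}. It also proves the first relation in \eqref{asymp}, because $H_\nu\ge1$ and $H_\nu(p_0u)\asymp H_\nu(u)$.

By Lemmas~\ref{count} and \ref{renewal}$(i)$, the sum in \eqref{asymp} is comparable to
\[
\lambda^\theta+\sum_n\#\big\{\omega:t_\omega\lambda\min\{1,v_n\}\ge1\big\}\asymp\lambda^\theta+\sum_{\lambda v_n\ge1}\big(\lambda\min\{1,v_n\}\big)^\theta .
\]
Since $(v_n)$ is bounded, this is comparable to $\lambda^\theta Z(\lambda)$.
\end{proof}

\subsection{Optimal sets and the corners of $H_\mu$}

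\begin{prop}\label{exact}
Assume the SSC. There is $\lambda_1\ge\lambda_0$ such that $\Delta(\lambda)=0$ for $\lambda\ge\lambda_1$. For these $\lambda$, the $\lambda$-minimizers for $\mu$ are exactly the sets $\beta_0\cup\bigcup_jS_j(\beta_j)$, where $\beta_0$ is a $p_0\lambda$-minimizer for $\nu$ and $\beta_j$ is a $t_j\lambda$-minimizer for $\mu$.
\end{prop}

\begin{proof}
The compact set $K_j$ lies in $U_j$, and $\max_{\tau\in\Gamma(\lambda)}s_\tau\to0$. Let $\lambda$ be large and let $\alpha$ be a $\lambda$-minimizer. By Lemma~\ref{near}, the points of $\alpha$ nearest to any $x\in K_j$ lie in $U_j$. Thus \eqref{splitineq} holds with $\beta_j=S_j^{-1}(\alpha\cap U_j)$ and with no error term. Since $\Delta\ge0$, it follows that $\Delta(\lambda)=0$, that $\beta_0,\dots,\beta_N$ are minimizers, and that $\alpha\subset Y\cup\bigcup_jU_j$. The converse follows from $\Delta(\lambda)=0$ and Lemma~\ref{basic}$(ii)$.
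\end{proof}

Iteration of Proposition~\ref{exact} builds optimal sets of $n$-means for $\mu$, for infinitely many $n$, out of optimal sets for $\nu$ and optimal sets for $\mu$ with at most $H_\mu(\lambda_1)$ points. In the arithmetic case, with $\Gamma_k:=\{\tau:t_\tau\le e^{-kh}<t_{\tau^-}\}$ and $k\ge1$, it gives
\begin{equation}\label{iterate}
H_\mu(e^{kh}u)=\sum_{i=1}^k\#\Lambda_{k-i}\,H_\nu(p_0e^{ih}u)+\sum_{\tau\in\Gamma_k}H_\mu(t_\tau e^{kh}u)\qquad(u\ge\lambda_1).
\end{equation}

Under the IOSC alone, points of $\alpha$ near a copy of $\nu$ may also serve a neighboring cylinder of much smaller mass. The proof of the next proposition shows that a positive proportion of the copies escape this interaction.

\begin{prop}\label{corner}
Let the system be arithmetic, and assume that $C$ is infinite or that the SSC holds. Then there are $\lambda_2>0$ and a concave function $F$ with arbitrarily large corners such that
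\[
u\longmapsto e^{-kh\theta}H_\mu(e^{kh}u)-\frac h{2\chi}F(u)
\]
is concave on $[\lambda_2,\infty)$ for all large $k$.
\end{prop}

\begin{proof}
Under the SSC take $F=H_\mu$ and $\lambda_2=\lambda_1$. All terms in \eqref{iterate} are concave and $\Lambda_k\subset\Gamma_k$, so Lemma~\ref{renewal}$(i)$ gives the result. Now let $C$ be infinite, and take $F(u):=H_\nu(p_0u)$.

\emph{Step 1: choice of the copies.} Fix $b>0$ with $s_j\le t_j^b$ for all $j$. For $\varepsilon>0$ put
\[
\mathcal B_\varepsilon:=\{\omega\in I^*:\rho(Y_\omega,U^c)<\varepsilon t_\omega^b\}.
\]
If $\omega=\upsilon\xi\upsilon'\in\mathcal B_{\delta_1}$, then $s_\upsilon<t_\omega^b$ by \eqref{deep}. Hence $|\upsilon|>a|\omega|$, where $a:=b\log t_{\max}/\log s_{\min}\in(0,1]$. So the first $\lfloor an/|\xi|\rfloor$ blocks of length $|\xi|$ of a word of length $n$ in $\mathcal B_{\delta_1}$ all differ from $\xi$, and
\[
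\sum_{\omega\in\mathcal B_{\delta_1}}t_\omega^\theta\le\sum_{n\ge0}(1-t_\xi^\theta)^{\lfloor an/|\xi|\rfloor}<\infty .
\]
Since $\rho(Y_\omega,U^c)\ge\delta s_\omega>0$, the sets $\mathcal B_\varepsilon$ decrease to the empty set as $\varepsilon\downarrow0$. Fix $\varepsilon$ with $\sum_{\omega\in\mathcal B_\varepsilon}t_\omega^\theta<h/(4\chi)$, and let $G_k$ be the set of words in $\Lambda_k$ having no suffix in $\mathcal B_\varepsilon$. By Lemma~\ref{renewal}$(i)$, the sum of $t_\omega^\theta$ over the words $\omega\in\Lambda_k$ with a given suffix $\omega'$ is at most $t_{\omega'}^\theta$. Therefore
\begin{equation}\label{many}
e^{-kh\theta}\#G_k\ge\frac h{2\chi}\qquad\text{for all large }k.
\end{equation}

\emph{Step 2: these copies do not interact with the rest.} Put $\varepsilon_1:=\min\{\delta,\varepsilon s_{\min}\}$, and choose $\lambda_2\ge\lambda_0$ with $A(\lambda_0/\lambda_2)^b<\varepsilon_1$. Let $u\ge\lambda_2$ and $\lambda:=e^{kh}u$, so that $G_k\subset W(\lambda)$. Let $\alpha$ be a $\lambda$-minimizer for $\mu$. We claim that
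\begin{equation}\label{claim}
\rho(x,\alpha)<\rho(x,Y_\omega)\qquad\text{for }\omega\in G_k,\ \tau\in\Gamma(\lambda),\ x\in K_\tau .
\end{equation}
Let $\upsilon$ be the longest common prefix of $\omega$ and $\tau$. It belongs to $W(\lambda)$, so $\upsilon\ne\tau$. As $t_\tau<\lambda_0/\lambda\le(\lambda_0/\lambda_2)t_\omega$, Lemma~\ref{near}$(ii)$ gives
\[
\rho(x,\alpha)\le As_\tau\le As_\upsilon(t_\tau/t_\upsilon)^b<\varepsilon_1s_\upsilon(t_\omega/t_\upsilon)^b .
\]
If $\upsilon=\omega$, then $x\in S_\omega(\bigcup_jS_j(\ol U))$, and so $\rho(x,Y_\omega)\ge\delta s_\omega$. Otherwise $\omega=\upsilon j\omega'$ with $\omega'\notin\mathcal B_\varepsilon$, and $x\notin U_{\upsilon j}$ by (O1). Then
\[
\rho(x,Y_\omega)\ge s_{\upsilon j}\,\rho(Y_{\omega'},U^c)\ge\varepsilon s_{\min}s_\upsilon t_{\omega'}^b\ge\varepsilon_1s_\upsilon(t_\omega/t_\upsilon)^b .
\]
In both cases \eqref{claim} follows.

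\emph{Step 3: conclusion.} Put $P_k:=\mu-\sum_{\omega\in G_k}p_0p_\omega\,\nu\circ S_\omega^{-1}$, a positive measure that does not depend on $u$. By \eqref{dec}, Lemma~\ref{near}$(i)$ and \eqref{claim}, no point in the support of $P_k$ has a nearest point of $\alpha$ in $\bigcup_{\omega\in G_k}Y_\omega$. The points of $C_\omega$, $\omega\in G_k$, have their nearest points in $Y_\omega$. Splitting $\alpha$ accordingly gives ``$\ge$'' in
\[
H_\mu(e^{kh}u)=\#G_k\,F(u)+H_{P_k}(e^{kh}u)\qquad(u\ge\lambda_2),
\]
and Lemma~\ref{basic}$(ii)$ gives ``$\le$''. Since $F$ and $H_{P_k}$ are concave, \eqref{many} completes the proof.
\end{proof}

\subsection{Asymptotics for the $n$th quantization error $V_n(\mu)$}

We begin with the dimension $\kappa$. Recall that $r/\kappa=1/\theta-1$.

\begin{theo}\label{thkappa}
Assume the IOSC.

$(i)$ If $\sum_nv_n^\theta=\infty$, then $n^{r/\kappa}V_n(\mu)\to\infty$.

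$(ii)$ If $\sum_nv_n^\theta<\infty$ and the system is nonarithmetic, then $Q^\kappa(\mu)$ exists.

$(iii)$ If $\sum_nv_n^\theta<\infty$ and the system is arithmetic, then
\[
n^{r/\kappa}V_n(\mu)=\Phi(\log n)+o(1)
\]
for a positive continuous function $\Phi$ with period $\theta h$. If moreover $C$ is infinite or the SSC holds, then $\Phi$ is not constant.

$(iv)$ If $Q^\kappa(\nu)$ exists, then, whether or not the system is arithmetic,
\[
V_n(\mu)\sim p_0\,Q^\kappa(\nu)\Big(\frac{\log n}{\theta\chi}\Big)^{1/\theta}n^{-r/\kappa}.
\]
\end{theo}

\begin{proof}
Part $(i)$ follows from \eqref{asymp} and Lemma~\ref{tauber}$(i)$.

Suppose that $\sum_nv_n^\theta<\infty$. By Lemma~\ref{count},
\[
\sum_{k\ge0}e^{-k\theta}H_\nu(e^{k+1})\lesssim1+\sum_n\ \sum_{k:\ e^{k+1}v_n\ge1}e^{-k\theta}\lesssim1+\sum_nv_n^\theta<\infty .
\]
In particular $H_\nu(\lambda)=o(\lambda^\theta)$. By \eqref{reneq}, Lemma~\ref{renewal}$(ii)$ applies to $R=H_\mu$ and gives
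\[
H_\mu(\lambda)=g(\lambda)+o(\lambda^\theta),\qquad g(\lambda):=\lambda^\theta\varphi(\log\lambda).
\]
Here $\varphi>0$ by \eqref{asymp}. In the nonarithmetic case, \eqref{equiv} yields $(ii)$.

To prove $(iii)$, put
\[
w(y):=\max_{\lambda>0}\frac{g(\lambda)-y}\lambda\qquad(y>0).
\]
Since $g$ is continuous and $g(\lambda)\asymp\lambda^\theta$, the maximum exists and $w(y)\asymp y^{1-1/\theta}$. The function $w$ is convex, hence continuous. From $g(e^h\lambda)=e^{h\theta}g(\lambda)$ we get $w(e^{h\theta}y)=e^{h(\theta-1)}w(y)$. So $y^{r/\kappa}w(y)=\Phi(\log y)$, with $\Phi$ positive, continuous and of period $\theta h$. We show that $V_n(\mu)\sim w(n)$.

If $\lambda$ attains the maximum for $y=n$, then $g(\lambda)>n$, so $\lambda\gtrsim n^{1/\theta}$. Hence
\[
V_n(\mu)\ge\frac{H_\mu(\lambda)-n}\lambda=w(n)+o(\lambda^{\theta-1})=(1+o(1))w(n).
\]

For the upper bound we use an argument of Shapley--Folkman type (cf.\ \cite{S}). Fix $m\ge1$, put $\varepsilon:=t_{\max}^{m\theta}$, and let $P_1,\dots,P_L$ be the terms of \eqref{dec} for $W=\{\omega:|\omega|<m\}$. Since $H_\nu(\lambda)=o(\lambda^\theta)$ and $g(t_\omega\lambda)=t_\omega^\theta g(\lambda)$, we have
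\[
\sum_iH_{P_i}(\lambda)\sim g(\lambda),\qquad\max_iH_{P_i}(\lambda)\sim\varepsilon g(\lambda).
\]
Given $n>L$, let $\lambda$ be the least number with $\sum_in^+_{P_i}(\lambda)\ge n$. By Lemma~\ref{basic}$(iii)$, $\sum_in_{P_i}^-(\lambda)\le n$, and $\lambda\to\infty$ as $n\to\infty$. Replace the numbers $n^-_{P_i}(\lambda)$ by $n^+_{P_i}(\lambda)$ one at a time, stopping before the sum exceeds $n$. This produces $\lambda$-indices $n_i$ for $P_i$ with $0\le n-\sum_in_i\le\max_iH_{P_i}(\lambda)$. As $V_n(\mu)\le\sum_iV_{n_i}(P_i)$, for large $n$ we obtain
\[
n+\lambda V_n(\mu)\le\sum_iH_{P_i}(\lambda)+\max_iH_{P_i}(\lambda)\le(1+2\varepsilon)g(\lambda).
\]
In particular $n\le3g(\lambda)$, so $g(\lambda)/\lambda\lesssim w(n)$ with a constant independent of $m$. Thus
\[
V_n(\mu)\le w(n)+2\varepsilon g(\lambda)/\lambda\le(1+O(\varepsilon))w(n).
\]
Letting $m\to\infty$ proves that $V_n(\mu)\sim w(n)$.

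Now assume that $C$ is infinite or the SSC holds. Since $g(u)=\lim_ke^{-kh\theta}H_\mu(e^{kh}u)$, Proposition~\ref{corner} shows that $g-\frac h{2\chi}F$ is concave on $[\lambda_2,\infty)$. Every corner of $F$ in $(\lambda_2,\infty)$ is therefore a corner of $g$. If $\Phi$ were constant, then by \eqref{equiv} $g(\lambda)$ would be a multiple of $\lambda^\theta$, which has no corner. This proves $(iii)$.

For $(iv)$, let $Q:=Q^\kappa(\nu)$, so that $H_\nu(u)\sim c_\theta(Qu)^\theta$. For each fixed $T$, the words with $1\le t_\omega\lambda\le T$ contribute $O(\lambda^\theta)$ to \eqref{sum}. Hence, by Lemma~\ref{renewal}$(i)$,
\[
H_\mu(\lambda)\sim c_\theta(p_0Q\lambda)^\theta\sum_{t_\omega\lambda\ge1}t_\omega^\theta\sim c_\theta(p_0Q\lambda)^\theta\,\frac{\log\lambda}\chi .
\]
Lemma~\ref{tauber}$(iii)$ with $\gamma=1$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
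Assume the IOSC, and if $C$ is finite assume the SSC. Let $s\in(0,\infty)$. Then $Q^s(\mu)$ exists if and only if one of the following holds:
\begin{itemize}
\item[(a)] $s>\kappa$ and $Q^s(\nu)$ exists;
\item[(b)] $s=\kappa$, the system is nonarithmetic, and $\sum_{n\ge1}(V_n(\nu)/n)^\theta<\infty$.
\end{itemize}
In case \textup{(a)}, with $\sigma=s/(s+r)$,
\begin{equation}\label{value}
Q^s(\mu)=p_0\,Q^s(\nu)\Big(1-\sum_{j=1}^Nt_j^\sigma\Big)^{-1/\sigma}.
\end{equation}
Moreover, $0<\ul Q^s(\mu)\le\ol Q^s(\mu)<\infty$ if and only if either $s>\kappa$ and $0<\ul Q^s(\nu)\le\ol Q^s(\nu)<\infty$, or $s=\kappa$ and the series in \textup{(b)} converges.
\end{theo}

\begin{proof}
Theorem~\ref{thkappa} settles the case $s=\kappa$. It also shows that $\ul Q^\kappa(\mu)>0$, so $\ul Q^s(\mu)=\infty$ for $s<\kappa$.

Let $s>\kappa$. Then $q:=\sum_jt_j^\sigma<1$ and $\sum_\omega t_\omega^\sigma=1/(1-q)$. If $H_\nu(\lambda)\sim c_\sigma(Q\lambda)^\sigma$, dominated convergence in \eqref{sum} gives
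\[
H_\mu(\lambda)\sim\frac{c_\sigma(p_0Q\lambda)^\sigma}{1-q}.
\]
Conversely, if $H_\mu(\lambda)\sim a\lambda^\sigma$ with $a>0$, then $H_\nu(p_0\lambda)\sim(1-q)a\lambda^\sigma$ by \eqref{reneq}. In view of \eqref{equiv}, this proves the first equivalence and \eqref{value}.

By Lemma~\ref{tauber}, it remains to show that $H_\mu(\lambda)\asymp\lambda^\sigma$ if and only if $H_\nu(\lambda)\asymp\lambda^\sigma$, for $\lambda\ge1$. The ``if'' part follows from \eqref{asymp}. Suppose that $H_\mu(\lambda)\asymp\lambda^\sigma$. Then $H_\nu(\lambda)\lesssim\lambda^\sigma$ by \eqref{asymp}. Separating the words of length less than $m$ in \eqref{asymp} gives $\lambda^\sigma\lesssim N^mH_\nu(\lambda)+q^m\lambda^\sigma$, with a constant independent of $m$. A large fixed $m$ yields $H_\nu(\lambda)\gtrsim\lambda^\sigma$.
\end{proof}

The two cases of Theorem~\ref{main} differ in where the optimal points lie.

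\begin{theo}\label{thpoints}
Assume the IOSC, and suppose that $Q^s(\mu)$ exists. For each $n$ let $\alpha_n$ be an optimal set of $n$-means for $\mu$. Then, for every $\omega\in I^*$,
\[
\frac{\#(\alpha_n\cap U_\omega)}n\to t_\omega^\sigma,\qquad
\frac{\#(\alpha_n\cap Y_\omega)}n\to t_\omega^\sigma\Big(1-\sum_{j=1}^Nt_j^\sigma\Big).
\]
If $s=\kappa$, then $\frac1n\sum_{x\in\alpha_n}\delta_x$ converges weakly to the self-similar measure on $E$ with weights $(t_j^\theta)_{j=1}^N$, although $\mu(E)=0$.
\end{theo}

\begin{proof}
By Theorem~\ref{thkappa}, $s\ge\kappa$. Put $q:=\sum_jt_j^\sigma$. Call a sequence of pairs $(\alpha,\lambda)$ \emph{efficient} if $\lambda\to\infty$ and $J_\mu(\alpha,\lambda)\sim H_\mu(\lambda)$ along it. By Lemma~\ref{tauber}$(iii)$, we then have $\#\alpha\sim(1-\sigma)H_\mu(\lambda)$. That lemma and its proof also show that $(\alpha_n,\lambda_n)$ is efficient when $(1-\sigma)H_\mu(\lambda_n)=n$. We prove the two limits for all efficient sequences, with $\#\alpha$ in place of $n$.

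Enlarging each $\alpha$ to a $\lambda$-saturated set preserves efficiency, and so adds only $o(\#\alpha)$ points. We may therefore apply Proposition~\ref{split}. By \eqref{splitineq} and \eqref{reneq}, the nonnegative numbers
\[
J_\nu(\beta_0,p_0\lambda)-H_\nu(p_0\lambda),\qquad J_\mu(\beta_j,t_j\lambda)-H_\mu(t_j\lambda)
\]
are $o(\lambda^\sigma)$. Hence $(\beta_j,t_j\lambda)$ is efficient for each $j\in I$, and $\#(\alpha\cap U_j)\sim\#\beta_j\sim t_j^\sigma\#\alpha$.

If $s=\kappa$, then $q=1$, and it follows that $\#\beta_0=o(\#\alpha)$. If $s>\kappa$, then $H_\nu(p_0\lambda)\sim(1-q)H_\mu(\lambda)$ by \eqref{reneq}, and Lemma~\ref{tauber}$(iii)$ for $\nu$ gives $\#\beta_0\sim(1-q)\#\alpha$. Since $Y\cup\bigcup_jU_j\subset U$, both limits hold for the empty word.

For $X=U$ and $X=Y$, the numbers $\#(\alpha\cap X_{j\omega})$ and $\#(\beta_j\cap X_\omega)$ differ by $O(\lambda^{\theta_1})$. Induction on $|\omega|$ now gives both limits for all words.

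Let $s=\kappa$. The sets $U_\omega$ with $|\omega|=m$ are disjoint, their closures contain the sets $E_\omega$, their diameters tend to $0$ as $m\to\infty$, and their weights $t_\omega^\theta$ add up to $1$. This gives the weak convergence. Finally, by \eqref{dec} the measure $\mu$ is carried by $\bigcup_\omega C_\omega$, and this set misses $E$ by (O1)--(O3).
\end{proof}

\begin{theo}\label{thdim}
Assume the IOSC. Then
\[
\frac{\ul D(\mu)}{\ul D(\mu)+r}=\theta+\liminf_{\lambda\to\infty}\frac{\log Z(\lambda)}{\log\lambda}.
\]
The dimension $D(\mu)$ exists if and only if $D(\nu)$ exists or $\ol D(\nu)\le\kappa$. In that case $D(\mu)=\max\{\kappa,\ol D(\nu)\}$.
\end{theo}

\begin{proof}
The formula follows from \eqref{orders} and \eqref{asymp}. Denote the lower and upper limits in \eqref{orders} by $\ul\sigma_P$ and $\ol\sigma_P$. By \eqref{asymp}, $H_\mu(\lambda)\gtrsim\max\{\lambda^\theta,H_\nu(\lambda)\}$, and $H_\mu(\lambda)\lesssim\lambda^b$ for every $b>\max\{\theta,\ol\sigma_\nu\}$. Hence
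\[
\max\{\theta,\ul\sigma_\nu\}\le\ul\sigma_\mu\le\ol\sigma_\mu=\max\{\theta,\ol\sigma_\nu\}.
\]
This proves sufficiency and gives the value of $D(\mu)$.

For necessity, suppose that $\ol\sigma_\nu>\max\{\theta,\ul\sigma_\nu\}$, and take $\ul\sigma_\nu<a<\ol\sigma_\nu<b$. There are arbitrarily large $\lambda$ with $H_\nu(\lambda)\le\lambda^a$. For such $\lambda$ and $1\le u\le\lambda$,
\[
H_\nu(u)\lesssim\min\{u^b,\lambda^a\}\le u^\theta\lambda^{a(1-\theta/b)}.
\]
By \eqref{asymp} and Lemma~\ref{renewal}$(i)$, $H_\mu(\lambda)\lesssim\lambda^{\theta+a(1-\theta/b)}\log\lambda$. Letting $b\downarrow\ol\sigma_\nu$, we get
\[
\ul\sigma_\mu\le\theta+a(1-\theta/\ol\sigma_\nu)<\ol\sigma_\nu=\ol\sigma_\mu.\qedhere
\]
\end{proof}

\begin{exam}\label{exlower}
Take the system \eqref{model}, for which $\theta=\log2/\log75<1/4$ and $\kappa\approx0.3825$. Put $m_k:=2^{6^k}$, and let $\nu_k$ be uniform on the points $\frac25+\frac i{5m_k}$, $1\le i\le m_k$. These sets increase with $k$. Let $\nu$ be the probability measure proportional to $\sum_{k\ge0}m_k^{-1}\nu_k$. The SSC holds.

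Using the support of $\nu_k$ as quantizer gives $V_{m_k}(\nu)\lesssim m_{k+1}^{-1}=m_k^{-6}$. Hence $\ul D(\nu)\le1/3<\kappa$. On the other hand, at least half of the atoms of $\nu_k$ are at distance at least $1/(10m_k)$ from any set of $n\le m_k/2$ points. So $v_n\ge cm_k^{-4}$ for these $n$, with $c>0$ fixed. It follows that $Z(\lambda)\gtrsim m_k^{1-4\theta}$ for $m_k^4\le c\lambda<m_{k+1}^4=m_k^{24}$. The lower limit in Theorem~\ref{thdim} is therefore at least $(1-4\theta)/24>0$, and
\[
\ul D(\mu)>\kappa=\max\{\kappa,\ul D(\nu)\}.
\]
Thus the inequality for the lower dimension left undecided in \cite[Section 2]{DRV2} is false in general.
\end{exam}

\section{The second term, and condensation measures associated with a uniform distribution}\label{sec4}

In this section $s>\kappa$, $0<Q<\infty$, and
\begin{equation}\label{rem}
V_n(\nu)=Qn^{-r/s}\big(1+O(n^{-\eta})\big)\qquad\text{for some }\eta>1-\theta/\sigma .
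\end{equation}
We may assume that $\eta\le1$. Put
\[
\theta_2:=\sigma(1-\eta)\in[0,\theta),\qquad q:=\sum_jt_j^\sigma,\qquad y(\lambda):=(1-\sigma)c_\sigma(Q\lambda)^\sigma .
\]

\begin{lemma}\label{flat}
We have $H_\nu(\lambda)=c_\sigma(Q\lambda)^\sigma+O(\lambda^{\theta_2})$ for $\lambda\ge1$. If $n$ is an integer with $n=y(\lambda)+o(\lambda^{(\sigma+\theta)/2})$, then $n+\lambda V_n(\nu)=H_\nu(\lambda)+o(\lambda^\theta)$.
\end{lemma}

\begin{proof}
Let $f(y):=y+\lambda Qy^{-r/s}$. For $n\asymp\lambda^\sigma$, \eqref{rem} gives $n+\lambda V_n(\nu)=f(n)+O(\lambda^{\theta_2})$. In this range $f''\asymp\lambda^{-\sigma}$, so by \eqref{realmin},
\[
0\le f(n)-c_\sigma(Q\lambda)^\sigma\lesssim\lambda^{-\sigma}(n-y(\lambda))^2 .
\]
The $\lambda$-indices lie in this range by \eqref{equiv} and Lemma~\ref{tauber}$(iii)$. Taking for $n$ a $\lambda$-index and then $\lceil y(\lambda)\rceil$ proves the first assertion. The second follows from the same estimates.
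\end{proof}

\begin{theo}\label{second}
Assume the IOSC and \eqref{rem}, and let $Q_*:=p_0Q(1-q)^{-1/\sigma}$. Then
\[
V_n(\mu)=Q_*\,n^{-r/s}+n^{-(1-\theta)/\sigma}\big(\Psi(\log n)+o(1)\big).
\]
Here $\Psi$ is a real constant, possibly zero, in the nonarithmetic case, and a continuous function with period $\sigma h$ in the arithmetic case.
\end{theo}

\begin{proof}
Put $a:=c_\sigma Q_*^\sigma$, so that $(1-q)a=c_\sigma(p_0Q)^\sigma$, and let
\begin{equation}\label{Rz}
R(\lambda):=H_\mu(\lambda)-a\lambda^\sigma,\qquad z(\lambda):=H_\nu(p_0\lambda)-c_\sigma(p_0Q\lambda)^\sigma .
\end{equation}
By \eqref{reneq} and Lemma~\ref{flat}, $R(\lambda)-\sum_jR(t_j\lambda)=z(\lambda)-\Delta(\lambda)=O(\lambda^{\max\{\theta_1,\theta_2\}})$. Lemma~\ref{renewal}$(ii)$ gives
\begin{equation}\label{Rphi}
R(\lambda)=\lambda^\theta\big(\varphi(\log\lambda)+o(1)\big).
\end{equation}

Next we locate a $\lambda$-index $m(\lambda)$ for $\mu$. Put $b:=H_\mu(\lambda)-m(\lambda)=\lambda V_{m(\lambda)}(\mu)$. Then $(T-1)b\ge H_\mu(T\lambda)-H_\mu(\lambda)$ for all $T>0$. Fix $\varepsilon>0$, and take $T=1\pm\zeta$ with $\zeta:=\varepsilon\lambda^{-(\sigma-\theta)/2}$. By \eqref{Rphi} and the uniform continuity of $\varphi$,
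\[
\pm\zeta b\ge\pm\zeta\sigma a\lambda^\sigma+O(\zeta^2\lambda^\sigma)+o(\lambda^\theta).
\]
Thus $|b-\sigma a\lambda^\sigma|\le(O(\varepsilon)+o(1))\lambda^{(\sigma+\theta)/2}$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{index}
m(\lambda)=(1-\sigma)a\lambda^\sigma+o(\lambda^{(\sigma+\theta)/2}).
\end{equation}

Given a large $n$, define $\lambda$ by $n=(1-\sigma)a\lambda^\sigma$. Put $n_j:=m(t_j\lambda)$ for $j\in I$, and $n_0:=n-\sum_jn_j$. By \eqref{index}, $n_0=y(p_0\lambda)+o(\lambda^{(\sigma+\theta)/2})$. Since $V_n(\mu)\le p_0V_{n_0}(\nu)+\sum_jt_jV_{n_j}(\mu)$, Lemma~\ref{flat} and \eqref{reneq} give
\[
H_\mu(\lambda)\le n+\lambda V_n(\mu)\le H_\nu(p_0\lambda)+\sum_jH_\mu(t_j\lambda)+o(\lambda^\theta)=H_\mu(\lambda)+o(\lambda^\theta).
\]
Therefore $V_n(\mu)=\sigma a\lambda^{\sigma-1}+\lambda^{\theta-1}(\varphi(\log\lambda)+o(1))$. The first term equals $Q_*n^{-r/s}$ by \eqref{realmin}. With $a_0:=(1-\sigma)a$, the theorem holds for
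\[
\Psi(y):=a_0^{(1-\theta)/\sigma}\,\varphi\big((y-\log a_0)/\sigma\big).\qedhere
\]
\end{proof}

\begin{theo}\label{uniform}
Let $d=1$, let $\nu$ be the uniform distribution on an interval, and assume that the system is arithmetic and satisfies the SSC. Then Theorem~\ref{second} applies with $s=1$, and $\Psi$ is not constant.
\end{theo}

\begin{proof}
If the interval has length $\ell$, then $V_n(\nu)=Qn^{-r}$ with $Q=\ell^r/(2^r(r+1))$. Indeed, $\nu\{\rho(\cdot,\alpha)\le u\}\le\min\{1,2nu/\ell\}$ when $\#\alpha\le n$, with equality for the midpoints of $n$ equal subintervals. By (O1), $\sum_js_j\le1$. With $\sigma=1/(1+r)$, H\"older's inequality gives $q\le(1-p_0)^\sigma(\sum_js_j)^{1-\sigma}<1$. So $\kappa<1$, and \eqref{rem} holds with $s=\eta=1$. We must show that $\varphi$ in \eqref{Rphi} is not constant.

The functions $R$ and $z$ in \eqref{Rz} are concave functions minus smooth ones. At every point their left derivative is therefore at least their right derivative. By Lemma~\ref{flat}, $z$ is bounded on $[1,\infty)$. Since $y+p_0\lambda Qy^{-r}$ is strictly convex in $y$, we have $|n_\nu^\pm(p_0\lambda)-y(p_0\lambda)|\le1$. Hence the one-sided derivatives of $z$ satisfy
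\begin{equation}\label{lip}
\lambda z'_\pm(\lambda)=z(\lambda)-\big(n_\nu^\pm(p_0\lambda)-y(p_0\lambda)\big)=O(1)\qquad(\lambda\ge1).
\end{equation}

By Proposition~\ref{exact}, $R(\lambda)=z(\lambda)+\sum_jR(t_j\lambda)$ for $\lambda\ge\lambda_1$. As in \eqref{iterate},
\[
R(e^{kh}u)=\sum_{i=1}^k\#\Lambda_{k-i}\,z(e^{ih}u)+\sum_{i=0}^L\#(\Gamma_k\cap\Lambda_{k+i})\,R(e^{-ih}u)\qquad(u\ge\lambda_1),
\]
where $e^{-Lh}=t_{\min}$. Multiply by $e^{-kh\theta}$, and pass to a subsequence along which the bounded numbers $e^{-kh\theta}\#(\Gamma_k\cap\Lambda_{k+i})$ converge to limits $b_i\ge0$. By Lemma~\ref{renewal}$(i)$ and dominated convergence,
\[
u^\theta\varphi(\log u)=\frac h\chi\sum_{i=1}^\infty e^{-ih\theta}z(e^{ih}u)+\sum_{i=0}^Lb_iR(e^{-ih}u)\qquad(u\ge\lambda_1).
\]
By \eqref{lip}, the functions $u\mapsto z(e^{ih}u)$ have a common Lipschitz constant on $[\lambda_1,\infty)$. So one-sided derivatives may be taken term by term. No term has an upward jump of its derivative, and $z(e^hu)$ has a corner at some $u>\lambda_1$ by Lemma~\ref{basic}$(iii)$. Thus $u^\theta\varphi(\log u)$ has a corner, and $\varphi$ is not constant.
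\end{proof}

\begin{remark}\label{correct}
The system \eqref{model} is arithmetic with span $\log75$. The discrete distribution in \cite[Section 3]{DRV2} has $D(\nu)=0$, so Theorem~\ref{thkappa}$(iii)$ recovers the nonexistence of the coefficient stated there.

For the uniform distribution on $[\frac25,\frac35]$, Theorem~\ref{uniform} gives
\[
V_n(\mu)=\frac{n^{-2}}{900\,(1-2\cdot75^{-1/3})^3}+n^{-3+3\log2/\log75}\big(\Psi(\log n)+o(1)\big),
\]
with $\Psi$ nonconstant and of period $\frac13\log75$. The statement in \cite[Section 4]{DRV2} that $n^2V_n(\mu)$ has no limit is therefore incorrect. The existence of the limit also follows from \cite[Theorem 6.2]{GL2}, since $\mu=p_0\sum_\omega p_\omega\,\nu\circ S_\omega^{-1}$ is absolutely continuous. The limit is about $0.00765$, whereas the sets constructed in \cite{DRV2} give $1/129\approx0.00775$. Those sets are thus not optimal for large $n$.
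\end{remark}

We end with two comments on the separation assumptions.

\begin{remark}
Condition (O3) cannot be dropped from Theorem~\ref{thkappa}. Take the system \eqref{model}, and let $\nu$ be proportional to
\[
\sum_\omega(1+|\omega|)^{-1/\theta}p_\omega\,\delta_{S_\omega(1/2)}.
\]
Then (O1) and (O2) hold with $U=(-\frac12,\frac32)$. The measure $\mu$ is carried by the points $S_\omega(1/2)$, with masses comparable to $p_\omega\sum_{i=0}^{|\omega|}(1+i)^{-1/\theta}\asymp p_\omega$. So $\mu$ is comparable to the condensation measure of $\delta_{1/2}$, and $V_n(\mu)\asymp n^{-2/\kappa}$ by Theorem~\ref{main}. However, the $2^k$ atoms of $\nu$ with $|\omega|=k$ are $5^{-k}$-separated. This gives $v_n\gtrsim k^{-1/\theta}75^{-k}$, that is, $v_n^\theta\gtrsim2^{-k}/k$, for $2^{k-2}<n\le2^{k-1}$. Hence $\sum_nv_n^\theta=\infty$, and the conclusion of Theorem~\ref{thkappa}$(i)$ fails.
\end{remark}

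\begin{remark}
In Theorem~\ref{main} the SSC is used only to show that $\Phi$ is not constant when $C$ is finite and the system is arithmetic. All other assertions of that theorem hold under the IOSC alone. We do not know whether $\Phi$ can be constant for a finitely supported $\nu$ when the IOSC holds and the SSC fails.
\end{remark}

\end{document}
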